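# A Short Proof of the Generalization Bounds for Goal-conditioned Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal-conditioned agent trained on a few visual environments may later be deployed in another. Han et al. (2021) bound its regret there, first for an arbitrary policy class and then for policies built on an aligned encoder. We prove both bounds from one occupancy inequality, whose short proof is included, and the triangle inequality. The first bound improves by a factor of two. This saving lets us omit the part of the original argument that inverts the encoder and constructs an approximately optimal policy. The second bound therefore holds, with no larger constants, without assuming that the encoder separates states or that the optimal policy is smooth.

## 1 Introduction

Reinforcement learning (RL) agents that act from images see much that is irrelevant to control, such as backgrounds and textures. Han et al. [1] model this for goal-reaching tasks by Goal-conditioned Block MDPs (GBMDPs). Their main result has two parts. Proposition 1 of [1] bounds the regret in an unseen environment. Proposition 2 of [1] specializes the bound to encoders that give nearby codes to all observations of one state.

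The original proof uses two separate perturbation arguments, a domain adaptation bound with weighted sources, and the construction of a policy from an inverse of the encoder. We show that most of this can be removed. Our contributions are:

1. We prove the formal versions of both propositions with a single lemma and no auxiliary policy (Section 3). The whole argument is in Appendices A.1–A.3 and relies on no cited result.
2. We remove two hypotheses from the second proposition, and give an example in which both of our bounds are equalities (Section 4).
3. We use the same lemma to strengthen the remaining generalization bound of [1], dropping its state coverage assumption (Appendix A.4).

The lemma and the triangle inequality argument are known tools, credited in Section 5. What we add is the observation that, used together without loss, they make the rest of the proof unnecessary.

## 2 Problem Formulation

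We work in the model of [1]. All environments share a state space $\mathcal S$, an action space $\mathcal A$, an initial law $p_0$, a transition kernel $p(\cdot|s,a)$ and a discount $\gamma\in(0,1)$. A goal $g$ is drawn from a fixed distribution on $\mathcal G\subset\mathcal S$.

Environment $e$ has its own factor $b^e$, which evolves independently of the goal, states and actions under a Markov kernel $q^e$. The agent observes $x^e(s,b^e)$ and follows a policy $\pi(\cdot|x,g)$. Its return is

$$J^e(\pi)=\mathbb E_g\Big[(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb P^e_\pi(s_n=g\mid g)\Big].$$

Let $\pi_G$ be an optimal policy that is *invariant*, meaning that its action distribution depends only on $(s,g)$. Given training environments $\mathcal E_{\rm train}=\{e_1,\dots,e_N\}$ and a target environment $t$, we want to bound the regret

$$R=J^t(\pi_G)-J^t(\pi).$$

Spaces are standard Borel and maps are measurable. We write $\mu f=\int f\,d\mu$, and denote total variation distance by

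$$\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|=\sup_{0\le f\le1}|\mu f-\nu f|.$$

## 3 Method

We first recall the bounds to be proved. We then state our versions and explain why their proof is shorter.

### 3.1 Domain Generalization Bounds for GBMDPs

Let $\rho^e_\sigma$ be the normalized discounted occupancy measure of $(x,g)$ under policy $\sigma$ in environment $e$. For laws $\rho,\rho'$ of $(x,g)$ and a policy class $\Pi$, put

$$\epsilon^\rho(\alpha,\beta)=\mathbb E_\rho\|\alpha(\cdot|x,g)-\beta(\cdot|x,g)\|,\qquad d(\rho,\rho')=\sup_{\alpha,\beta\in\Pi}\big|\epsilon^\rho(\alpha,\beta)-\epsilon^{\rho'}(\alpha,\beta)\big|.$$

Both are symmetric and satisfy the triangle inequality. The second is the $\Pi\Delta\Pi$-divergence of [1].

Fix $\pi\in\Pi$. Write $\rho^i=\rho^{e_i}_\pi$ and $\rho^t=\rho^t_{\pi_G}$, and abbreviate the corresponding errors to $\epsilon^i$ and $\epsilon^t$. Define

$$E(\sigma)=\frac1N\sum_{i=1}^N\epsilon^i(\sigma,\pi_G),\qquad \delta=\max_{i,j}d(\rho^i,\rho^j),\qquad B=\{\rho:\ d(\rho,\rho^i)\le\delta\text{ for all }i\}.$$

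The measures in $E(\sigma)$ are always those of the fixed policy $\pi$. Let $\pi^*$ minimize $E$ over $\Pi$, let $\tilde\rho$ minimize $d(\cdot,\rho^t)$ over $B$, and set

$$T=\epsilon^t(\pi^*,\pi_G)+d(\tilde\rho,\rho^t),\qquad H=\frac{\gamma}{1-\gamma}.$$

In [1], $E(\pi)$ and $T$ are called $(E)$ and $(t)$, and $E(\pi^*)+\epsilon^t(\pi^*,\pi_G)$ is called $\lambda$. The formal Proposition 1 of [1] reads

$$R\le 2H\big[E(\pi)+E(\pi^*)+\delta+T\big].\tag{1}$$

The second proposition concerns an encoder $\Phi$ and the following conditions on the training environments.

- **Alignment.** $\|\Phi(x^e(s,b))-\Phi(x^{e'}(s,b'))\|_2\le\eta$ for all $s,e,e',b,b'$.
- **Lipschitz policies.** Each policy in $\Pi$ has the form $w(\Phi(x),g)$, with $\|w(z,g)-w(z',g)\|\le L\|z-z'\|_2$ for all codes $z,z'$ of observations in these environments.
- **Separation.** $\|\Phi(x^e(s,b))-\Phi(x^{e'}(s',b'))\|_2\ge\psi\|s-s'\|_2$ for all $s,s',e,e',b,b'$.
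- **Smoothness.** $\pi_G$ is $L\psi$-Lipschitz in $s$ for total variation.

Under all four conditions, with $\Pi$ the class of all such Lipschitz policies, the formal Proposition 2 of [1] reads

$$R\le 2H\big[E(\pi)+(3+H)\eta L+T\big].\tag{2}$$

### 3.2 Generalization without Inverting the Encoder

**Proposition 1 (Informal).** *For every policy class,*

$$R\le H\big[E(\pi)+E(\pi^*)+\delta+T\big].\tag{3}$$

The right side is half that of (1). The formal statement and proof are in Appendix A.2.

**Proposition 2 (Informal).** *Alignment and Lipschitz policies alone give*

$$R\le H\big[2E(\pi)+(2+H)\eta L+T\big].\tag{4}$$

The right side of (2) exceeds that of (4) by $H[(4+H)\eta L+T]\ge0$, so (4) implies (2). The formal statement and proof are in Appendix A.3.

Two observations shorten the argument. First, if the factors of all environments run side by side, changing the environment amounts to changing the policy in one MDP. A single comparison of occupancy measures then controls both $R$ and $\delta$.

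Second, $E(\pi^*)\le E(\pi)$, because $\pi$ is itself a candidate in the minimization defining $\pi^*$. Substituting this into (1) would put the coefficient $4H$ on $E(\pi)$, which is too large for (2). Substituting it into (3) gives exactly $2H$. There is thus no need to exhibit a good policy in $\Pi$, and this was the only use of separation and smoothness.

## 4 Comparison and Sharpness

This section answers two questions: (1) Which parts of the original proof disappear? (2) Can the resulting constants be lowered?

### 4.1 Comparison of the Proofs

| Task | Proof in [1] | Proof here |
|---|---|---|
| Compare returns | Lemma 1: telescope over hybrid policies, then resum over time | One contraction lemma |
| Compare occupancies | Lemma 3: perturb resolvents and bound operator norms | The same lemma |
| Transfer to the target | Lemma 2 and Proposition 3: introduce a minimizer for each source, then for each weighted mixture, then pass to $\pi^*$ | One chain of inequalities through $\pi^*$ |
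| Control $E(\pi^*)$ | Invert $\Phi$, construct a policy, verify that it is Lipschitz, and estimate its error | $E(\pi^*)\le E(\pi)$ |

### 4.2 An Equality Case

Take six states: the pairs $(i,j)\in\{0,1\}^2$, an absorbing goal and an absorbing failure state. The initial state is a uniform pair, and the actions are $0$ and $1$. From $(i,j)$, action $j$ reaches the goal and the other action fails. Let $\pi_G$ play $j$ at $(i,j)$ and $0$ at the absorbing states.

There is one training environment $e_1$, and observations are the pairs $(e,s)$. The encoder gives $(i,j)$ the code $i$ in $e_1$ and the code $j$ in $t$. Absorbing states always have code $2$. Let $\Pi$ contain all policies that depend only on the code. Then we may take $\eta=0$ and $L=1$, and $\delta=0$.

On a code $z\in\{0,1\}$, let $\pi^*$ play $z$ and let $\pi$ play $1-z$. Both play $0$ on code $2$. In training, the initial code is independent of $j$, so every $\sigma\in\Pi$ has $E(\sigma)\ge(1-\gamma)/2$. Both $\pi$ and $\pi^*$ attain this value.

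The code has the same law under $\rho^1$ and $\rho^t$, and $\pi^*=\pi_G$ in the target. Hence $T=0$. Since $\pi$ always fails in the target,

$$R=\gamma=2H\,E(\pi).$$

Both (3) and (4) are equalities. Under our hypotheses, neither the factor $H$ in (3) nor the coefficient $2H$ of $E(\pi)$ in (4) can be lowered. We make no such claim for the coefficient of $\eta L$.

## 5 Related Work

**Domain generalization:** The model, the quantities in Section 3.1 and the bounds (1)–(2) are due to Han et al. [1]. Theirs is the only earlier proof of these bounds that we know, and we retain their splitting of $\delta$ into an alignment error and an occupancy error. The triangle inequality method comes from Ben-David et al. [2]. Mansour et al. [3, Theorem 8] route such a chain through the best hypothesis for the source distribution, as we do. The use of the set $B$ follows Sicilia et al. [4].

**Occupancy perturbation:** Lemma 1 is the inequality of Achiam et al. [5, Lemma 3]. We prove it by contraction of the Bellman flow equation, as Fan and Ramadge do [6, Lemma 1 and Theorem 1].

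**Visual shifts in RL:** Cherepanov et al. [7] express a visual shift as a policy shift by averaging over a memoryless renderer. We keep the environmental factors in the state instead, which allows them to be correlated in time. Lyu et al. [8] bound the gap between training and test returns by a representation distance, assuming Lipschitz dynamics and rewards. Proposition 3 below is similar in spirit.

## 6 Conclusion

Both generalization bounds of [1] follow from one occupancy comparison, the triangle inequality and the minimality of $\pi^*$. Separating states remains useful for making the training error small, but the bounds hold without it.

## References

[1] B. Han, C. Zheng, H. Chan, K. Paster, M. R. Zhang and J. Ba. Learning domain invariant representations in goal-conditioned block MDPs. *NeurIPS*, 2021. arXiv:2110.14248.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

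[3] Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. *COLT*, 2009. arXiv:0902.3430.

[4] A. Sicilia, X. Zhao and S. J. Hwang. Domain adversarial neural networks for domain generalization: When it works and how to improve. arXiv:2102.03924, 2021.

[5] J. Achiam, D. Held, A. Tamar and P. Abbeel. Constrained policy optimization. *ICML*, 2017. arXiv:1705.10528.

[6] T.-H. Fan and P. J. Ramadge. A contraction approach to model-based reinforcement learning. arXiv:2009.08586, 2020.

[7] E. Cherepanov, D. Zelezetsky, A. K. Kovalev and A. I. Panov. KAGE-Bench: Fast known-axis visual generalization evaluation for reinforcement learning. arXiv:2601.14232, 2026.

[8] J. Lyu, L. Wan, X. Li and Z. Lu. Understanding what affects the generalization gap in visual reinforcement learning: Theory and empirical evidence. *JAIR*, 2024. arXiv:2402.02701.

## A Proofs and Discussions

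### A.1 One MDP for All Environments

Consider the MDP with state $\omega=(g,s,(b^e)_e)$, where $e$ ranges over $\mathcal E_{\rm train}\cup\{t\}$. The goal stays fixed, $s$ moves by $p$, and each $b^e$ moves independently by $q^e$. Call its initial law $\mu_0$ and its transition kernel $P$. A policy $u$ of this MDP induces a kernel $P_u$ and an occupancy measure

$$\mu_u=(1-\gamma)\sum_{n\ge0}\gamma^n\mu_0P_u^n=(1-\gamma)\mu_0+\gamma\mu_uP_u.\tag{5}$$

For a GBMDP policy $\sigma$, put $\sigma^e(\omega)=\sigma(\cdot|x^e(s,b^e),g)$. Under $\sigma^e$, the coordinates $(g,s,b^e)$ evolve exactly as they do under $\sigma$ in environment $e$. Therefore

$$J^e(\sigma)=\mu_{\sigma^e}\{s=g\},\qquad \epsilon^{\rho^e_\sigma}(\alpha,\beta)=\int\|\alpha^e(\omega)-\beta^e(\omega)\|\,\mu_{\sigma^e}(d\omega).\tag{6}$$

### A.2 Proof of Proposition 1

**Lemma 1.** *Any two policies $u,v$ of this MDP satisfy*

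$$\|\mu_u-\mu_v\|\le H\int\|u(\omega)-v(\omega)\|\,\mu_u(d\omega).$$

*Proof.* Call the integral $\Delta$, and let $0\le f\le1$. By (5),

$$(\mu_u-\mu_v)f=\gamma\,\mu_u(P_uf-P_vf)+\gamma\,(\mu_u-\mu_v)P_vf.$$

The numbers $P_uf(\omega)$ and $P_vf(\omega)$ are the means of the same $[0,1]$-valued function $a\mapsto Pf(\omega,a)$ under $u(\omega)$ and $v(\omega)$. They therefore lie in $[0,1]$ and differ by at most $\|u(\omega)-v(\omega)\|$. Taking absolute values and the supremum over $f$ gives $\|\mu_u-\mu_v\|\le\gamma\Delta+\gamma\|\mu_u-\mu_v\|$. Rearranging proves the claim. ∎

**Proposition 1 (Formal).** *Let $\Pi$ be any policy class and $\pi\in\Pi$. Form $T$ from any $\pi^*\in\Pi$ and any $\tilde\rho\in B$. Then (3) holds.*

*Proof.* Lemma 1 with $u=\pi_G^t$ and $v=\pi^t$, together with (6), gives $R\le H\epsilon^t(\pi,\pi_G)$. For each $i$, we have $d(\rho^i,\rho^t)\le\delta+d(\tilde\rho,\rho^t)$ because $\tilde\rho\in B$. Since $\pi,\pi^*\in\Pi$,

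$$\begin{aligned}
\epsilon^t(\pi,\pi_G)&\le\epsilon^t(\pi,\pi^*)+\epsilon^t(\pi^*,\pi_G)\\
&\le\epsilon^i(\pi,\pi^*)+\delta+T\\
&\le\epsilon^i(\pi,\pi_G)+\epsilon^i(\pi^*,\pi_G)+\delta+T.
\end{aligned}$$

Average over $i$. ∎

### A.3 Proof of Proposition 2

**Proposition 2 (Formal).** *In the setting of Proposition 1, suppose that $E(\pi^*)\le E(\pi)$, as is true when $\pi^*$ minimizes $E$. If the alignment and Lipschitz policy conditions hold on $\mathcal E_{\rm train}$, then (4) holds.*

*Proof.* By (3), it suffices to show that $\delta\le(2+H)\eta L$. Fix training environments $e,e'$. The two conditions give

$$\|\alpha^e(\omega)-\alpha^{e'}(\omega)\|\le\eta L\qquad\text{for all }\alpha\in\Pi\text{ and all }\omega.\tag{7}$$

So for $\alpha,\beta\in\Pi$, the $[0,1]$-valued functions $\|\alpha^e-\beta^e\|$ and $\|\alpha^{e'}-\beta^{e'}\|$ differ pointwise by at most $2\eta L$. By (6), any policies $\sigma,\tau$ then satisfy

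$$d(\rho^e_\sigma,\rho^{e'}_\tau)\le2\eta L+\|\mu_{\sigma^e}-\mu_{\tau^{e'}}\|.\tag{8}$$

For $\sigma=\tau=\pi$, the last term is at most $H\eta L$ by Lemma 1 and (7). ∎

This proves (3) and (4), and hence (1) and (2). The remaining subsections are supplementary.

### A.4 Discussion of the Target Term

Proposition 4 of [1] treats encoders that are also aligned on unseen environments. Among other hypotheses, it assumes that $\pi_G\in\Pi$ and that every state has training occupancy probability at least $c>0$. It concludes that

$$T\le\Big(1+\frac{2HN}{c}\Big)E(\pi)+4\eta L,\qquad R\le4H\Big(1+\frac{HN}{c}\Big)E(\pi)+H(14+2H)\eta L.$$

Lemma 1 needs only an average policy error, so the coverage assumption can be dropped.

**Proposition 3.** *If the alignment and Lipschitz policy conditions hold on $\mathcal E_{\rm train}\cup\{t\}$, then*

$$R\le H\big[E(\pi)+\eta L\big].$$

*If also $\pi_G\in\Pi$, and $\pi^*,\tilde\rho$ are the minimizers of Section 3.1, then $T\le(1+2H)E(\pi)+4\eta L$.*

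*Proof.* Now (7) and (8) also hold with $e'=t$, and invariance gives $\pi_G^t=\pi_G^{e_i}$. Lemma 1 with $u=\pi^{e_i}$ yields

$$\|\mu_{\pi^{e_i}}-\mu_{\pi_G^t}\|\le H\epsilon^i(\pi,\pi_G),\qquad \|\mu_{\pi^{e_i}}-\mu_{\pi^t}\|\le H\eta L.$$

By (6), $R$ is at most the sum of these distances. Averaging over $i$ proves the first claim.

For the second, $\rho^i\in B$ and $\pi^*,\pi_G\in\Pi$, so

$$T\le\epsilon^i(\pi^*,\pi_G)+2d(\rho^i,\rho^t)\le\epsilon^i(\pi^*,\pi_G)+4\eta L+2H\epsilon^i(\pi,\pi_G),$$

where the last step uses (8). Average over $i$ and use $E(\pi^*)\le E(\pi)$. ∎

### A.5 Discussion of the Objective

Han et al. define the return through probabilities, as we do, but also call it a state density. The proof of their Lemma 1 bounds these values by $1$. Our results hold under that reading as well.

Suppose that $p_0$ and $p(\cdot|s,a)$ have densities bounded by $1$, and that the return is the discounted density at the goal. The return of $u$ is then

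$$(1-\gamma)\,\mathbb E_g\,p_0(g)+\gamma\,\mu_uf_u,\qquad f_u(\omega)=\mathbb E_{a\sim u(\omega)}\,p(g|s,a)\in[0,1].$$

With $\Delta$ as in Lemma 1, the returns of $u$ and $v$ differ by at most

$$\gamma\,|\mu_u(f_u-f_v)|+\gamma\,|(\mu_u-\mu_v)f_v|\le\gamma(1+H)\Delta=H\Delta.$$

This is the only estimate on returns used in Propositions 1–3.
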